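# The Smallest Age of Information Distribution in a Discrete Time Queue: Balanced Open-Loop Updates under FCFS and Log-Concave Service

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a source that sends status updates, without feedback, through a first-come-first-served (FCFS) single-server queue. The service times are independent with a common log-concave distribution, such as the geometric, and served updates may be erased independently. The *balanced* source spreads its updates over the slots as evenly as possible. We prove that, at every stable update rate, it minimizes the time average distribution of the age of information (AoI) in the usual stochastic order. The comparison covers all feedback-free sources of that rate, renewal or not. One source is therefore optimal for all violation probabilities and all non-decreasing age costs simultaneously. The same holds for the system time, for which the classical results on general arrival sequences require convex costs. We express the optimal distributions through the maximum of a random walk, show that the optimal cost is convex in the rate, and obtain the continuous time analogue. Examples show that log-concavity cannot be omitted and that the statement fails for the peak age.

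## I. Introduction

The age of information (AoI) at a destination is the time since the generation of the freshest update that it holds [1], [2]. When updates pass through a queue, the source faces a conflict. Rare updates leave the destination with old information, while frequent updates wait behind each other. A source that cannot observe the queue must resolve this conflict in advance.

The average AoI of the FCFS M/M/1, M/D/1, and D/M/1 queues was obtained in [1], and discrete time queues were treated in [3]. In [4], periodic generation was shown to minimize the average AoI among renewal sources that feed an exponential server. Optimal sampling with feedback was studied in [5]. Open-loop schedules for a different model, in which the transmitter selects blocklengths, were recently characterized in [6].

A second line of work concerns the whole AoI distribution. A general formula for it was given in [7], and the rate of a periodic source was optimized for a violation probability in [8]. The starting point of the present work is the study of Kosta, Pappas, Ephremides, and Angelakis [9]. They derive the stationary AoI distribution of discrete time queues with Bernoulli arrivals, use it to evaluate non-linear costs, and raise the question of whether one optimizer can serve different cost functions. Their optimization is over the Bernoulli parameter. They observe such universality for polynomial costs of the peak age, whereas their optimality equation for the time average cost changes with the cost function.

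If the source may choose its entire arrival process, universality has a precise meaning. A source is optimal for every non-decreasing cost exactly when its AoI distribution is the smallest in the usual stochastic order. We ask whether such a source exists.

The closest results concern delay. Hajek proved that constant interarrival times minimize the mean delay at an exponential server among all arrival processes of a given rate [10]. He also proved the optimality of evenly spread binary sequences, using multimodularity [11]. Altman, Gaujal, and Hordijk extended this theory to general service and convex costs [12]. These arguments rely on convexity and do not apply to violation probabilities. Whitt [13] considered non-convex delay measures for renewal arrivals, where the outcome depends on the service distribution. To our knowledge, optimality in the usual stochastic order over arbitrary arrival sequences has not been established for the AoI or the delay, even with geometric or exponential service.

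### A. Contributions

We show that a stochastically optimal source exists for an FCFS queue with independent and identically distributed (i.i.d.) log-concave service times and independent erasures. At each stable rate, the balanced source has the smallest AoI distribution and the smallest system time distribution among all open-loop sources (Theorem 1). The core of the proof is an exact result for periodic patterns, in which total positivity takes the place of convexity (Theorem 2).

The result applies to the systems of [9]. It also shows that periodic updating is stochastically optimal in continuous time when the service density is log-concave (Theorem 3). In discrete time with non-constant log-concave service, minimizing any non-negative, non-decreasing age cost over all open-loop sources reduces to a convex problem in one variable (Theorem 4).

## II. Open-Loop Updating of a Discrete Time Queue

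Time is slotted. Updates are generated at integer times $0\le a_1\le a_2\le\cdots$ and enter an FCFS queue with an infinite buffer. Their departure times satisfy

$$D_n=\max(D_{n-1},a_n)+S_n,\qquad D_0=0. \tag{1}$$

The service times $S_n$ are i.i.d. non-negative integers with probability mass function (pmf) $g$ and mean $1/\mu>0$. We assume that $g$ is *log-concave*: its support is an interval of integers, and $g(k)^2\ge g(k-1)g(k+1)$ for all $k$. Examples are the geometric, negative binomial, binomial, Poisson, uniform, and constant distributions. Every log-concave pmf has an exponentially decaying tail.

A departing update is received with probability $p\in(0,1]$ and erased with probability $q=1-p$, independently of everything else. The system time of update $n$ is $T_n=D_n-a_n$. The AoI is

$$\Delta_t=t-\max\{a_n: D_n\le t,\ \text{update } n \text{ is received}\}, \tag{2}$$

where the maximum of the empty set is zero. The convention used for the FCFS queue in [9] adds one slot to (2), which does not affect any comparison.

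A source is *open-loop* if the sequence $(a_n)$, which may be random, is independent of the service times and the erasures. It has *rate* $\lambda$ if $a_n/n\to1/\lambda$ with probability 1. We write $d=1/\lambda$. The *balanced* source of rate $\lambda$ is

$$a_n=\lceil nd+\theta\rceil, \tag{3}$$

where the phase $\theta$ is uniform on $(-d,0]$. For example, at rate $2/5$ its interarrival times alternate between 2 and 3.

Table I collects the notation.

**TABLE I: Notation**

| Symbol | Description | Symbol | Description |
|---|---|---|---|
| $a_n$, $D_n$ | generation and departure times | $S_n$, $g$ | service time and its pmf |
| $\Delta_t$, $T_n$ | AoI and system time | $\lambda$, $\mu$ | update and service rates |
| $p$, $q$ | reception and erasure probabilities | $d$ | $1/\lambda$ |
| $\Delta^\star_\lambda$, $T^\star_\lambda$ | optimal AoI and system time | $f$, $C_f$ | age cost and its optimal average |

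### A. Main Result

Extend $(S_n)$ to an i.i.d. sequence indexed by $\mathbb Z$. For $d>1/\mu$ let

$$Z_d=\sup_{j\ge0}\,(S_{-j}+\cdots+S_0-jd). \tag{4}$$

This is the stationary system time of a queue with real interarrival time $d$. Let $U$ be uniform on $(0,1)$, let $\Pr(J=j)=pq^j$ for $j\ge0$, and take $Z_d$, $U$, $J$ independent. Define

$$\Delta^\star_\lambda=\lfloor Z_d+d(J+U)\rfloor,\qquad T^\star_\lambda=\lfloor Z_d+U\rfloor. \tag{5}$$

Almost surely, $Z_d$ is finite and convex in $d>1/\mu$, hence continuous. The variables inside the floors have no atoms. Both distributions in (5) therefore depend continuously on $\lambda\in(0,\mu)$.

**Theorem 1.** *Let $g$ be log-concave and $0<\lambda<\mu$. For every open-loop source of rate $\lambda$ and every integer $x\ge0$,*

$$\limsup_{\mathcal T\to\infty}\frac1{\mathcal T}\sum_{t=1}^{\mathcal T}\Pr(\Delta_t\le x)\le\Pr(\Delta^\star_\lambda\le x), \tag{6}$$

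$$\limsup_{N\to\infty}\frac1N\sum_{n=1}^{N}\Pr(T_n\le x)\le\Pr(T^\star_\lambda\le x). \tag{7}$$

*For the balanced source both limits exist, and equality holds for every $x$.*

*Proof:* See Appendix A. ∎

For a stationary and ergodic system, the left side of (6) is the stationary AoI distribution function studied in [7], [9].

## III. The Case of Periodic Patterns

Fix positive integers $N$ and $L$ with $\lambda=N/L<\mu$. A *pattern* is an integer sequence $a=(a_n)_{n\in\mathbb Z}$ with $a_{n+N}=a_n+L$. Its steady-state departure times are

$$D_n=\sup_{m\le n}\,(a_m+S_m+\cdots+S_n). \tag{8}$$

They are finite and satisfy the recursion in (1). For a non-decreasing pattern, the AoI is given by (2) with $n$ ranging over $\mathbb Z$. A pattern of the form (3), with any fixed real $\theta$, is called balanced.

**Lemma 1.** *Let $0<\lambda<\mu$, and consider the two-sided system given by (3) and (8) with uniform phase. For every $t$, $\Delta_t$ has the distribution of $\Delta^\star_\lambda$. The average of the distributions of $T_1,\dots,T_k$ converges to that of $T^\star_\lambda$ as $k\to\infty$. If $\lambda=N/L$, averaging over one period of any balanced pattern gives the same two distributions.*

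*Proof:* The service times are integers, so (8) gives $D_n=\lceil nd+\theta+Z\rceil$, where $Z$ is distributed as $Z_d$ and is independent of $\theta$.

We have $a_n\ge t-x$ exactly when $nd+\theta>t-x-1$. Let $m$ be the first such index. Then $md+\theta-(t-x-1)$ is distributed as $dU$. The first received update from $m$ onwards is $m+J$, and $\Delta_t\le x$ exactly when $D_{m+J}\le t$. Hence
$$\Pr(\Delta_t\le x)=\Pr(Z_d+dJ+dU\le x+1)=\Pr(\Delta^\star_\lambda\le x).$$

If $n$ is uniform on $\{1,\dots,k\}$, then $y=nd+\theta$ is uniform on $(0,kd]$, and its fractional part is asymptotically uniform. The claim for $T_n=\lceil y+Z\rceil-\lceil y\rceil$ follows. Finally, for rational $d$ all sequences (3) are translates of one another in index and time, so their period averages do not depend on $\theta$. ∎

**Theorem 2.** *Let $g$ be log-concave and $\lambda=N/L<\mu$. For every non-decreasing pattern and every integer $x\ge0$,*

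$$\frac1L\sum_{t=1}^L\Pr(\Delta_t\le x)\le\Pr(\Delta^\star_\lambda\le x),\qquad \frac1N\sum_{n=1}^N\Pr(T_n\le x)\le\Pr(T^\star_\lambda\le x). \tag{9}$$

*Balanced patterns attain equality.*

*Proof:* See Appendix B. ∎

The proof shows that the termwise minimum of two suitably normalized optimal patterns is again optimal. A minimum of translates of one optimal pattern is then balanced. This last step is familiar from Aubry–Mather theory [14].

In that theory, closure under minima follows from submodularity of the cost for all pairs of configurations. That property is not available here, and we prove the corresponding inequality only for pairs of optimal patterns. Log-concavity lets us convert the optimality of a pattern into a bound on the effect of one early arrival (Lemma 6).

## IV. Geometric Service and the Bufferless System

For the FCFS queue of [9], $g(k)=\mu(1-\mu)^{k-1}$ for $k\ge1$, with $\mu<1$. Suppose that $d>1/\mu$ is an integer, and let $r\in(0,1)$ solve $r=1-\mu+\mu r^d$. Substitution in the equation $Z_d\overset{\rm law}{=}(Z_d-d)^++S$ gives the classical formula $\Pr(Z_d>k)=r^k$. The z-transform of the smallest AoI distribution is then

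$$\mathbb E\big[z^{\Delta^\star_\lambda}\big]=\frac{(1-r)z}{1-rz}\cdot\frac{1-z^d}{d(1-z)}\cdot\frac{p}{1-qz^d}. \tag{10}$$

The other two systems of [9] are covered for sources that generate at most one update per slot. The bufferless system with packet dropping is the case $S_n\equiv1$.

For the preemptive last-come-first-served queue with geometric service, mark each slot as successful with probability $\mu$, independently. The AoI is the time since the last successful slot, plus the AoI that a lossless unit-time server would give at that slot. The first term is independent of the source. Conditioning on it and applying Theorem 1 with $S_n\equiv1$ shows that the balanced source is stochastically optimal here too.

## V. The Case of a Continuous Time Queue

Now let the generation times, the service times, and $t$ in (1) and (2) be real. We keep definition (4).

**Theorem 3.** *Let the service times have a log-concave density, and let $0<\lambda<\mu$. For every open-loop source of rate $\lambda$ and every real $x\ge0$,*

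$$\limsup_{\mathcal T\to\infty}\frac1{\mathcal T}\int_0^{\mathcal T}\Pr(\Delta_t\le x)\,dt\le\Pr\big(Z_d+d(J+U)\le x\big),$$

$$\limsup_{N\to\infty}\frac1N\sum_{n=1}^N\Pr(T_n\le x)\le\Pr(Z_d\le x).$$

*The periodic source $a_n=nd+\theta$ attains both bounds for every $x$.*

*Proof:* See Appendix C. ∎

In particular, the D/M/1 queue of [1] has a stochastically smallest AoI among all open-loop inputs of the same rate to an FCFS exponential server. This strengthens the average age comparison in [4, Theorem 2] from the mean to the distribution, and from renewal sources to arbitrary ones.

## VI. Non-linear Age Functions

We return to discrete time. Let $f$ be non-negative and non-decreasing. Following [9], the average cost of update delay of a source is

$$C=\liminf_{\mathcal T\to\infty}\frac1{\mathcal T}\sum_{t=1}^{\mathcal T}\mathbb E[f(\Delta_t)].$$

Let $C_f(\lambda)=\mathbb E[f(\Delta^\star_\lambda)]$, which may be infinite. No convexity or growth condition is placed on $f$. Thus $f$ may be a power, an exponential, a logarithm, or the indicator of a deadline violation.

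**Theorem 4.** *Let $g$ be log-concave, and let $f$ be non-negative and non-decreasing.*

*(a) Every open-loop source of rate $\lambda\in(0,\mu)$ has $C\ge C_f(\lambda)$. The balanced source attains equality.*

*(b) The function $C_f$ is convex on $(0,\mu)$.*

*(c) If the service time is not constant, then $C_f$ has a minimizer $\lambda^*\in(0,\mu)$. Every open-loop source has $C\ge C_f(\lambda^*)$, whether or not it has a rate or keeps the queue stable.*

*Proof:* See Appendix D. ∎

*Remark.* The cost function enters the design only through the choice of $\lambda^*$. Once the rate is fixed, the same generation times are optimal for all costs.

## VII. Numerical Results and Examples

### A. The stationary distribution of the AoI

Table II compares the Bernoulli and balanced sources for geometric service with $\mu=0.9$, $\lambda=0.5$, and $p=1$. The first row is computed from the pmf in [9], shifted to convention (2). The second follows from (10), where $r=1/9$ and $\Pr(\Delta^\star_\lambda>x)=5\cdot9^{-x}$ for $x\ge1$. By Theorem 1, no open-loop source of this rate improves any entry of the second row.

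**TABLE II: The violation probability $\Pr(\Delta>x)$**

| Source | $x=1$ | $x=2$ | $x=3$ | $x=4$ |
|---|---|---|---|---|
| Bernoulli | 0.600 | 0.300 | 0.146 | 0.0716 |
| Balanced | 0.556 | 0.0617 | 0.00686 | 0.000762 |

### B. Service that is not log-concave

Let $p=1$ and $S_n=1+2B_n$, where the $B_n$ are i.i.d. Bernoulli with parameter $\varepsilon\in(0,1/2)$. Under the balanced source of rate $1/2$, the waiting time is a reflected simple random walk. This gives $\Pr(T_n=1)=1-2\varepsilon$ in steady state.

Now generate updates in pairs, at the times $4k$ and $4k+1$. The first update of a pair waits $2W$ slots, where $W$ evolves from pair to pair as $W'=(W+B+B'-1)^+$. Equating the stationary means gives $\Pr(W=B=B'=0)=1-2\varepsilon$. This is the probability that the second update has system time 1. For the first update, the probability is $\Pr(W=B=0)=(1-2\varepsilon)/(1-\varepsilon)$, which is larger.

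The AoI equals 1 exactly at departures with system time 1. Hence both (6) and (7) fail at $x=1$, and Theorem 1 does not extend to all service distributions.

### C. The peak age

Let $S_n\equiv1$ and $p=1$. The peak age $D_n-a_{n-1}$ always equals 3 under the balanced source of rate $1/2$. Under the paired source above, it alternates between 2 and 4. The balanced source therefore does not minimize the peak age in the usual stochastic order.

## VIII. Final Remarks

For an FCFS queue with i.i.d. log-concave service, we have identified the smallest AoI distribution that a source without feedback can achieve at each stable rate. It is attained by balanced updates in discrete time and by periodic updates in continuous time. The same sources minimize the system time distribution, so at a fixed rate there is no conflict between age and delay.

We have not determined the exact class of service distributions for which these statements hold. The proof also uses that the state of the queue is one-dimensional, and it leaves queues in tandem open.

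## Appendix A: Proof of Theorem 1

We deduce the theorem from Theorem 2. By conditioning and Fatou's lemma, it suffices to prove (6) and (7) for deterministic sources. Let
$$\bar D_0=0,\qquad \bar D_n=\max_{1\le i\le n}\Big(a_i+\frac{n-i+1}{\mu}\Big).$$
These are the departure times when every service time is replaced by its mean. They increase with $n$ and satisfy $\bar D_n\ge n/\mu$. If the source has rate $\lambda<\mu$, then $\bar D_n/n\to1/\lambda$. Fix $\varepsilon\in(0,1/4]$.

**Lemma 2.** *Suppose that $N\ge1$ and $\bar D_N\le(1-\varepsilon)L$. Extend $a_1,\dots,a_N$ by $a_{n+N}=a_n+L$. The resulting pattern is non-decreasing and has $N/L<\mu$. Updates $1,\dots,N$ have the same departure times under (1) and (8), except on an event of probability at most $\delta(L)$. Here $\delta$ depends only on $g$ and $\varepsilon$, and $\delta(L)\to0$ as $L\to\infty$.*

*Proof:* The first assertions follow from $a_N\le L$ and $N/\mu\le\bar D_N$. Let $i\le0$ belong to the $k$th preceding period, and put $j=1-i$. Then $j/\mu\le kL$, and
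$$a_i+j/\mu\le k\bar D_N-kL\le-\varepsilon kL\le-\frac\varepsilon2\,(L+j/\mu).$$
Thus (8) gives
$$D_0\le-\frac{\varepsilon L}2+\sup_{j\ge1}\Big(S_{1-j}+\cdots+S_0-\frac{j(1+\varepsilon/2)}{\mu}\Big).$$
The supremum is finite by the law of large numbers and does not depend on the source. On the event $D_0\le0$, the two systems agree. ∎

*The AoI.* Given $\mathcal T$, let $L=\lceil\mathcal T/(1-2\varepsilon)\rceil$, and let $N\ge0$ be the largest index with $\bar D_N\le(1-\varepsilon)L$. Then $\bar D_{N+1}>\mathcal T+\varepsilon L$. Apply Chebyshev's inequality to the sum of service times corresponding to the maximizing index in $\bar D_{N+1}$. This gives
$$\Pr(D_{N+1}\le\mathcal T)\le\frac{(\mu L+1)\operatorname{Var}(S_1)}{\varepsilon^2L^2}.$$

Outside this event and the event of Lemma 2, the following holds for $x<t\le\mathcal T$: if $\Delta_t\le x$ in the original system, then $\Delta_t\le x$ in the periodic one. Put $\Phi_x(\lambda)=\Pr(\Delta^\star_\lambda\le x)$ and $\Phi_x(0)=0$. Theorem 2 yields

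$$\frac1{\mathcal T}\sum_{t=1}^{\mathcal T}\Pr(\Delta_t\le x)\le\Phi_x(N/L)+4\varepsilon+o(1). \tag{11}$$

The $o(1)$ term is uniform over all deterministic sources, and $N/L$ does not depend on $x$. For a source of rate $\lambda$ we have $N/L\to(1-\varepsilon)\lambda$. Letting $\varepsilon\to0$ proves (6), by continuity.

*The system time.* Given $N$, take $L=\lceil\bar D_N/(1-\varepsilon)\rceil$. By Lemma 2 and Theorem 2, the average in (7) is at most $\Pr(T^\star_{N/L}\le x)+\delta(L)$. The same limits prove (7).

*Equality.* The balanced source has $a_0\le0<a_1$. Removing the updates with $n\le0$ cannot delay the others, and the initial time stamp 0 is at least as fresh as the removed updates. Hence $\Delta_t$ and $T_n$ are at most their values in the two-sided system. Lemma 1 now gives the reverse inequalities. ∎

## Appendix B: Proof of Theorem 2

Fix $N$, $L$, and $x$, with $d=L/N>1/\mu$. In this appendix, patterns need not be non-decreasing. The symbols $\le$, $\wedge$, and $\vee$ are applied to patterns term by term.

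### 1) A linear representation

For a pattern $w$, let $H^w_n(t)=\Pr(D_n\le t)$. The recursion in (1) gives

$$H^w_n=K^w_nH^w_{n-1},\qquad (K^w_nF)(t)=\sum_{y\ge w_n}g(t-y)F(y). \tag{12}$$

An *array* is a bounded family $h=(h_n(t))_{n,t\in\mathbb Z}$ such that $h_{n+N}(t+L)=h_n(t)$ and each $h_n$ vanishes for sufficiently negative $t$. For example, $H^w$ is an array. Define
$$R^w(h)=\sum_{n=1}^N\sum_{t\in\mathbb Z}r^w_n(t)h_n(t),\qquad \mathcal F(w)=R^w(H^w).$$
For the system time we take $r^w_n(t)=\mathbf 1_{\{t=w_n+x\}}$. For the AoI we take

$$r^w_n(t)=p\,\mathbf 1_{\{t\le w_n+x\}}-\sum_{j\ge1}p^2q^{j-1}\,\mathbf 1_{\{t\le w_{n-j}+x\}}, \tag{13}$$

with $0^0=1$. In both cases $r^w_n(t)$ vanishes for large $t$, so the sum defining $R^w(h)$ is finite.

If $w$ is non-decreasing, then $\mathcal F(w)$ is the corresponding sum in (9), without the factor $1/N$ or $1/L$. This is clear for the system time. For the AoI, let $m$ satisfy $w_{m-1}<t-x\le w_m$. Then
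$$\Pr(\Delta_t\le x)=\sum_{j\ge0}pq^jH^w_{m+j}(t)=\sum_{n\in\mathbb Z}r^w_n(t)H^w_n(t),$$
and the claim follows by summing over a period. By Lemma 1, it remains to show that a balanced pattern maximizes $\mathcal F$.

Each term of $r^w_n$ depends on a single coordinate of $w$. Therefore

$$R^{w\wedge w'}+R^{w\vee w'}=R^w+R^{w'}. \tag{14}$$

A *unit move at $n$* replaces $w$ by the pattern $w'$ in which $w_{n+kN}$ is increased by one for every $k\in\mathbb Z$. With $\tau=w_n+x+1$, periodicity gives

$$(R^{w'}-R^w)(h)=\begin{cases}h_n(\tau)-h_n(\tau-1)&\text{(system time)},\\[2pt] \sum_{j\ge1}p^2q^{j-1}\big(h_n(\tau)-h_{n+j}(\tau)\big)&\text{(AoI)}.\end{cases} \tag{15}$$

**Lemma 3.** *Suppose that an array satisfies $h_m\le K^w_mh_{m-1}$ for all $m$, with equality for $m=n$. Suppose also that $h_{n-1}$ is non-negative and non-decreasing on $[w_n,\infty)$. Then (15) is non-negative.*

*Proof:* The function $h_n=K^w_nh_{n-1}$ is non-negative and non-decreasing on $\mathbb Z$, which settles the first case. Each $K^w_m$ preserves order. Since service times are non-negative, $K^w_mF\le F$ for every non-negative, non-decreasing $F$. Induction gives $h_{n+j}\le h_n$ for all $j\ge1$, which settles the second case. ∎

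### 2) The effect of early arrivals

A *site* is a pair $s=(b,y)\in\mathbb Z^2$. For an array $h$ we write $h[s]=h_{b-1}(y)$. Define $\gamma_m=0$ for $m<b$, $\gamma_b(t)=g(t-y)$, and $\gamma_m=K^w_m\gamma_{m-1}$ for $m>b$.

These functions describe a random walk that starts at $y$, has steps $S_b,S_{b+1},\dots$, and is killed if it lies below $w_m$ just before a step $m>b$. Since $w_m-md$ is bounded and $d>1/\mu$, its survival probability decays exponentially. Hence
$$\nu^{s,w}_n(t)=\sum_{k\in\mathbb Z}\gamma_{n+kN}(t+kL)$$
defines a non-negative array that is summable in $t$. It satisfies $\nu_n=K^w_n\nu_{n-1}$, except at $n=b+kN$, where the non-negative term $g(\cdot-y-kL)$ is added on the right.

For $w\le w'$, let $\mathcal B(w,w')=\{(n,y):1\le n\le N,\ w_n\le y<w'_n\}$.

**Lemma 4.** *If $w\le w'$, then for every site $s$,*

$$H^w=H^{w'}+\sum_{\sigma\in\mathcal B(w,w')}H^w[\sigma]\,\nu^{\sigma,w'},\qquad \nu^{s,w}=\nu^{s,w'}+\sum_{\sigma\in\mathcal B(w,w')}\nu^{s,w}[\sigma]\,\nu^{\sigma,w'}. \tag{16}$$

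*Proof:* We have
$$K^w_nF=K^{w'}_nF+\sum_{w_n\le y<w'_n}F(y)\,g(\cdot-y).$$
The difference $e$ of the two sides of either identity is therefore an array with $e_n=K^{w'}_ne_{n-1}$ for all $n$. It is summable in $t$. For the first identity, this holds because the departure times under $w$ and $w'$ differ by at most $\max_n(w'_n-w_n)$.

By periodicity, $\|e_0\|_1=\|e_{kN}\|_1$. The latter is at most $\sum_y|e_0(y)|\pi_k(y)$, where $\pi_k(y)$ is the probability that the killed walk started at $y$ survives $kN$ steps. This sum tends to zero by dominated convergence. Hence $e=0$. ∎

For non-negative functions on $\mathbb Z$, write $F\preceq G$ if $F(t')G(t)\le F(t)G(t')$ whenever $t<t'$. In that case $F/G$ is non-increasing where $G>0$. The next lemma is the step that needs log-concavity. It uses the standard composition argument of total positivity [15].

**Lemma 5.** *If $s=(b,y)$ and $y<w_b$, then $\nu^{s,w}_n\preceq H^w_n$ for all $n$.*

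*Proof:* Multiplying both functions by the same indicator preserves $\preceq$. So does convolution with $g$. Indeed, for $t<t'$, the difference $(g*F)(t)(g*G)(t')-(g*F)(t')(g*G)(t)$ equals
$$\sum_{i<i'}\big[g(t-i)g(t'-i')-g(t-i')g(t'-i)\big]\big[F(i)G(i')-F(i')G(i)\big],$$
and the first bracket is non-negative by log-concavity.

Since $y<w_b$, we have $\mathbf 1_{\{y\}}\preceq\mathbf 1_{[w_b,\infty)}H^w_{b-1}$. Thus $\gamma_b\preceq H^w_b$, and by induction $\gamma_m\preceq H^w_m$ for all $m$. The relation is preserved by sums on its left side, so periodicity completes the proof. ∎

### 3) Optimal patterns

Let $\ell$ be the smallest point in the support of $g$, so that $\ell<d$. Call a pattern *spaced* if $w_n-w_{n-1}\ge\ell$ for all $n$.

The maximum of $\mathcal F$ over all patterns is attained by a spaced pattern. To see this, suppose that $w_n<w_{n-1}+\ell$. Then $H^w_{n-1}(w_n)=0$, so by (16) a unit move at $n$ leaves $H^w$ unchanged. By Lemma 3 with $h=H^w$, the move does not decrease $\mathcal F$. Repeated moves of this kind never exceed the spaced pattern $\max_{m\le n}(w_m+(n-m)\ell)$. They therefore end at a spaced pattern. Up to time shifts, which preserve $\mathcal F$, there are only finitely many spaced patterns.

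Let $\mathcal M$ be the non-empty set of spaced maximizers. Every spaced pattern $a$ satisfies

$$H^a_{n-1}(a_n)>0\quad\text{for all }n. \tag{17}$$

Indeed, since $d>\ell$, the event $D_{n-k-1}\le a_n-k\ell$ has positive probability for large $k$. If in addition $S_{n-k}=\cdots=S_{n-1}=\ell$, then $D_{n-1}\le a_n$.

Put $V^w(s)=R^w(\nu^{s,w})$.

**Lemma 6.** *Let $a\in\mathcal M$, let $v\ge a$ be a pattern, and let $s=(b,y)$ satisfy $y<a_b=v_b$. Then $V^v(s)\le V^a(s)$.*

*Proof:* We construct a sequence of unit moves $a=w^0,w^1,\dots,w^k=v$ and finite numbers $c_0\ge c_1\ge\cdots\ge c_{k-1}\ge0$ such that

$$V^{w^{i+1}}(s)-V^{w^i}(s)\le c_i\big(\mathcal F(w^{i+1})-\mathcal F(w^i)\big). \tag{18}$$

Suppose that $w=w^i\ne v$ has been reached, and write $H=H^w$ and $\nu=\nu^{s,w}$. Call an index $n$ *unfinished* if $w_n<v_n$. No index congruent to $b$ modulo $N$ is unfinished, and Lemma 5 applies because $w_b=a_b$. Let $c_i$ be the least $c\ge0$ such that

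$$\nu_{n-1}(t)\le cH_{n-1}(t)\quad\text{for all unfinished }n\text{ and all }t\ge w_n. \tag{19}$$

By (17) and Lemma 5, $c_0$ is finite. Assume that $c_i$ is finite.

*Choice of the move.* Consider an unfinished $n$. On $[w_n,\infty)$, the function $H_{n-1}$ vanishes on an initial segment, which may be empty. By (19), $\nu_{n-1}$ also vanishes there. After this segment, the ratio $\nu_{n-1}/H_{n-1}$ is non-increasing. Choose an unfinished $n$ for which the first value of this ratio is largest. That value is $c_i$.

Let $\sigma=(n,w_n)$ and $h=c_iH-\nu$. Then $h[\sigma]=0$, whether or not the initial segment is empty. After that segment,
$$h_{n-1}=\big(c_i-\nu_{n-1}/H_{n-1}\big)H_{n-1}$$
is a product of two non-negative, non-decreasing functions. Thus $h_{n-1}$ is non-negative and non-decreasing on $[w_n,\infty)$.

Let $w'=w^{i+1}$ be obtained by the unit move at $n$. Since $h[\sigma]=0$, the two identities in (16) give

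$$c_iH^{w'}-\nu^{s,w'}=h. \tag{20}$$

*Consequences of the move.* The move leaves the array $h$ unchanged and shrinks the range of $(n,t)$ in (19). Hence $c_{i+1}\le c_i$.

Moreover, by (20), the right side of (18) minus its left side equals $(R^{w'}-R^w)(h)$. The array $h$ satisfies $h_m\le K^w_mh_{m-1}$, with equality unless $m\equiv b\pmod N$. In particular, equality holds at $m=n$. Lemma 3 now proves (18).

*Summation.* Put $c_k=0$. Summing (18) by parts gives
$$V^v(s)-V^a(s)\le\sum_{i=0}^{k-1}(c_i-c_{i+1})\big(\mathcal F(w^{i+1})-\mathcal F(a)\big).$$
Every term on the right is non-positive, because $a$ maximizes $\mathcal F$ over all patterns. ∎

**Lemma 7.** *If $a,a'\in\mathcal M$, then $a\wedge a'\in\mathcal M$.*

*Proof:* Let $u=a\wedge a'$ and $v=a\vee a'$. The set $\mathcal B(u,v)$ is the disjoint union of $\mathcal B=\mathcal B(u,a)$ and $\mathcal B'=\mathcal B(u,a')$. For each $w\in\{a,a',v\}$, applying $R^w$ to the first identity of (16), for the pair $u\le w$, gives
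$$R^w(H^u)=\mathcal F(w)+\sum_{s\in\mathcal B(u,w)}H^u[s]\,V^w(s).$$
Evaluating (14) at $H^u$, we obtain

$$\begin{aligned}\mathcal F(u)+\mathcal F(v)-\mathcal F(a)-\mathcal F(a')={}&\sum_{s\in\mathcal B}H^u[s]\big(V^a(s)-V^v(s)\big)\\&+\sum_{s\in\mathcal B'}H^u[s]\big(V^{a'}(s)-V^v(s)\big).\end{aligned}$$

If $(b,y)\in\mathcal B$, then $a'_b\le y<a_b=v_b$. By Lemma 6, the first sum is non-negative, and by symmetry so is the second. Since $\mathcal F(v)\le\mathcal F(a')$, it follows that $\mathcal F(u)\ge\mathcal F(a)$. Finally, the minimum of two spaced patterns is spaced. ∎

### 4) Completion of the proof

Take $a\in\mathcal M$. Shifts of index and of time preserve $\mathcal M$. So for $k=0,\dots,N-1$, the set $\mathcal M$ contains the pattern
$$a^{(k)}_n=a_{n+k}-\lfloor kd\rfloor=\big\lceil nd+a_{n+k}-(n+k)d\big\rceil.$$
The sequence $a_m-md$ has period $N$. Let $\theta$ be its minimum. By Lemma 7, $\mathcal M$ contains
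$$\min_{0\le k<N}a^{(k)}_n=\lceil nd+\theta\rceil,$$
which is balanced. Lemma 1 gives its value and shows that all balanced patterns share it. ∎

## Appendix C: Proof of Theorem 3

For small $\eta>0$, consider the discrete time queue with generation times $\lfloor a_n/\eta\rfloor$, service times $\lfloor S_n/\eta\rfloor$, and the same erasures. Its service pmf consists of equally spaced values of the convolution of the service density with the indicator of an interval. This pmf is log-concave, since convolution preserves log-concavity. The update rate per slot is $\lambda\eta$, which is below the service rate.

By (1), the discrete departure times are at most $D_n/\eta$. Thus $\Delta_t\le x$ implies that the discrete AoI at slot $\lfloor t/\eta\rfloor$ is at most $x/\eta+1$. The same implication holds for system times.

Let $Z^\eta_d$ be (4) with each $S_n$ replaced by $\eta\lfloor S_n/\eta\rfloor$. Theorem 1 bounds the two upper limits in Theorem 3 by
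$$\Pr\big(Z^\eta_d+d(J+U)\le x+2\eta\big)\quad\text{and}\quad\Pr\big(Z^\eta_d\le x+2\eta\big).$$
Each term of the supremum converges as $\eta\to0$, so $\liminf_{\eta\to0} Z^\eta_d\ge Z_d$. Fatou's lemma gives the stated bounds.

For the periodic source, equality follows from the arguments of Lemma 1 and of the last paragraph of Appendix A, with the rounding omitted. ∎

## Appendix D: Proof of Theorem 4

For an integer $M\ge1$, let $f_M(k)=f(\min(k,M))$. Then

$$\mathbb E[f_M(\Delta)]=f(0)+\sum_{x=0}^{M-1}\big(f(x+1)-f(x)\big)\Pr(\Delta>x). \tag{21}$$

*(a)* Combine (6) with (21) and let $M\to\infty$. This gives $C\ge C_f(\lambda)$. For the balanced source, Appendix A shows that each $\Delta_t$ is stochastically at most $\Delta^\star_\lambda$. Hence $C\le C_f(\lambda)$.

*(b)* By (21) and monotone convergence, it suffices to show that each $\Phi_x$ is concave. By continuity, it suffices to prove midpoint concavity for rational $\lambda_1,\lambda_2\in(0,\mu)$.

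Let $K$ be an integer such that $\lambda_1K$ and $\lambda_2K$ are integers. Consider the pattern $a_n=\lceil\tau_n\rceil$, where the increments of $\tau_n$ repeat a block of $\lambda_1K$ values $1/\lambda_1$ followed by a block of $\lambda_2K$ values $1/\lambda_2$. It has period $L=2K$ and rate $(\lambda_1+\lambda_2)/2$.

All increments are at least $1/\max(\lambda_1,\lambda_2)>1/\mu$. The supremum in (8) is therefore attained among its last $k$ terms, except with a probability $\delta_k$ that tends to zero uniformly in $n$ and $K$. The same bound holds for balanced patterns of rates $\lambda_1$ and $\lambda_2$.

Consequently, in all but $O(k+x)$ slots of block $i$, the probability $\Pr(\Delta_t\le x)$ is within $2\delta_k$ of its value under a balanced pattern of rate $\lambda_i$. Apply Theorem 2, let $K\to\infty$, and then let $k\to\infty$. We obtain
$$\tfrac12\Phi_x(\lambda_1)+\tfrac12\Phi_x(\lambda_2)\le\Phi_x\Big(\frac{\lambda_1+\lambda_2}2\Big).$$

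*(c)* As $\lambda\to0$, we have $dU\to\infty$. As $\lambda\to\mu$, we have $Z_d\to\infty$, because a non-degenerate random walk with mean zero is unbounded above. Thus $C_{f_M}$ extends continuously to $[0,\mu]$, with value $f(M)$ at both ends. Let $\lambda_M$ minimize this extension.

The bound (11) is uniform over deterministic sources, and its rate $N/L$ is the same for all $x$. Together with (21), it gives $C\ge C_{f_M}(\lambda_M)$ for every open-loop source.

Let $\lambda^*$ be a limit point of $(\lambda_M)$. For $M\ge M'$ we have $C\ge C_{f_{M'}}(\lambda_M)$. By continuity, $C\ge C_{f_{M'}}(\lambda^*)$ for every $M'$.

If $\lambda^*\in(0,\mu)$, this gives $C\ge C_f(\lambda^*)$. Otherwise it gives $C\ge\sup f$, and the same conclusion holds with $\lambda^*$ replaced by any point of $(0,\mu)$. Applying the conclusion to balanced sources shows that $\lambda^*$ minimizes $C_f$. ∎

## References

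[1] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" in *Proc. IEEE INFOCOM*, 2012.

[2] R. D. Yates, Y. Sun, D. R. Brown III, S. K. Kaul, E. Modiano, and S. Ulukus, "Age of information: An introduction and survey," *IEEE J. Sel. Areas Commun.*, vol. 39, no. 5, 2021.

[3] V. Tripathi, R. Talak, and E. Modiano, "Age of information for discrete time queues," arXiv:1901.10463, 2019.

[4] R. Talak, S. Karaman, and E. Modiano, "Can determinacy minimize age of information?" arXiv:1810.04371, 2018.

[5] Y. Sun, E. Uysal-Biyikoglu, R. D. Yates, C. E. Koksal, and N. B. Shroff, "Update or wait: How to keep your data fresh," *IEEE Trans. Inf. Theory*, vol. 63, no. 11, 2017.

[6] M. Wegener and E. A. Jorswieck, "Open-loop transmission with discrete blocklengths: Characterization of AoI-optimal schedules," arXiv:2608.02231, 2026.

[7] Y. Inoue, H. Masuyama, T. Takine, and T. Tanaka, "A general formula for the stationary distribution of the age of information and its application to single-server queues," *IEEE Trans. Inf. Theory*, vol. 65, no. 12, 2019.

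[8] J. P. Champati, H. Al-Zubaidy, and J. Gross, "Statistical guarantee optimization for AoI in single-hop and two-hop FCFS systems with periodic arrivals," *IEEE Trans. Commun.*, vol. 69, no. 1, 2021.

[9] A. Kosta, N. Pappas, A. Ephremides, and V. Angelakis, "The age of information in a discrete time queue: Stationary distribution and non-linear age mean analysis," arXiv:2002.08798, 2020.

[10] B. Hajek, "The proof of a folk theorem on queuing delay with applications to routing in networks," *J. ACM*, vol. 30, no. 4, 1983.

[11] B. Hajek, "Extremal splittings of point processes," *Math. Oper. Res.*, vol. 10, no. 4, 1985.

[12] E. Altman, B. Gaujal, and A. Hordijk, *Discrete-Event Control of Stochastic Networks: Multimodularity and Regularity*, Lecture Notes in Mathematics 1829. Springer, 2003.

[13] W. Whitt, "Minimizing delays in the GI/G/1 queue," *Oper. Res.*, vol. 32, no. 1, 1984.

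[14] V. Bangert, "Mather sets for twist maps and geodesics on tori," *Dynamics Reported*, vol. 1, 1988.

[15] S. Karlin, *Total Positivity*, vol. I. Stanford University Press, 1968.
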